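# Pruning Parent Sets of Bayesian Networks without Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of de Campos, Zeng and Ji (2009) that, under MDL or AIC, a parent set with at least as many configurations as there are data instances has no optimal proper superset. First, it proves the theorem in full by one chain of four elementary inequalities. The chain follows a comparison made by Tian (2000), but needs neither the formula for the maximum likelihood estimate nor any bound on entropy. Secondly, it treats convex parameter constraints by averaging a probability table over the parents that are removed. The published constrained statement requires two further hypotheses, and a data set with four instances shows that neither can be dropped.

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional probability table per node. Exact methods that learn the graph from data usually begin by scoring candidate parent sets, so they depend on rules that discard most candidates unseen. For the *minimum description length* (MDL) score and the *Akaike Information Criterion* (AIC), such a rule is the main theorem (Theorem 1) of de Campos et al. (2009).

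The rule has several relatives. Bouckaert (1994) gave a logarithmic bound on the number of parents under MDL. Suzuki (1996) pruned by bounding a score with its penalty alone. Tian (2000, Section 6) combined that bound with a comparison against the empty parent set, and his is the simplest earlier argument known to us. It is written for MDL and for the number of parents, but it adapts directly to the theorem considered here. Refined rules appear in (de Campos & Ji, 2011; de Campos et al., 2018). The proofs of Tian (2000) and de Campos et al. (2009; 2018) all write the maximized likelihood as an empirical entropy and then apply inequalities from information theory.

In the first part of this paper, we remove both of those steps. We keep Tian's comparison, but never solve the likelihood maximization: a lower bound on a maximum needs only one candidate, and the uniform distribution suffices. In the second part, we turn to expert constraints, which may forbid both the empty parent set and the uniform distribution. There the candidate is an average of tables. No proof below relies on a cited result.

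## 2. Bayesian networks

We use the scores as defined by de Campos et al. (2009). The variables $X_1,\dots,X_n$ are categorical, and $X_i$ has $r_i\ge2$ states. A set $J$ of variables has $q(J)=\prod_{X_t\in J}r_t$ configurations, with $q(\emptyset)=1$. A *table* $\theta$ for $X_i$ given $J$ assigns a distribution $\theta(\cdot\mid j)$ on the states of $X_i$ to each configuration $j$ of $J$.

The data consist of $N$ complete instances. Writing $x_d$ and $j_d$ for the values of $X_i$ and $J$ in instance $d$, put

$$
L_i(J)=\max_\theta\sum_{d=1}^N\log\theta(x_d\mid j_d),\qquad
s_i(J)=L_i(J)-q(J)\,(r_i-1)\,W,
$$

where $W=\frac12\log N$ for MDL and $W=1$ for AIC. A DAG $\mathcal G$ with parent sets $PA_1,\dots,PA_n$ has score $s(\mathcal G)=\sum_i s_i(PA_i)$, and it is *optimal* if no DAG scores higher. Logarithms have a fixed base of at least 2, which covers both usual conventions. For $N\ge4$, both criteria therefore have $W\ge\log2$.

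**Theorem 1** *Let the score be MDL or AIC, with $N\ge4$, and let $\mathcal G$ be a subgraph of a DAG $\mathcal G'$. Suppose that the parents of some node $X_i$ in $\mathcal G$ have at least $N$ configurations, and that $X_i$ has an additional parent in $\mathcal G'$. Then $\mathcal G'$ is not optimal.*

**Proof.** Let $J'$ be the parent set of $X_i$ in $\mathcal G'$. The additional parent gives $q(J')\ge2N$. Put $c=(r_i-1)W$, and note that $c\ge\log 2^{r_i-1}\ge\log r_i$. Then

$$
s_i(J')\;\le\;-2Nc\;<\;-Nc-c\;\le\;N\log\frac1{r_i}-c\;\le\;s_i(\emptyset).\tag{1}
$$

The first inequality holds because probabilities are at most 1, and the last because the uniform distribution is a candidate in the maximum defining $L_i(\emptyset)$. So deleting all arcs into $X_i$, which creates no cycle and changes no other local score, strictly improves $\mathcal G'$. □

In words, the penalty for the table of $X_i$ exceeds the cost of writing out its $N$ observed values uncompressed.

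The two ends of (1) also give the sharper thresholds found in the literature.

**Corollary 1** *For any $W>0$, every parent set of an optimal DAG satisfies*

$$
q(PA_i)\le1+\frac{N\log r_i}{(r_i-1)W}.\tag{2}
$$

*In particular, under MDL or AIC with $N\ge4$, no node has more than $\log_2(N+1)$ parents.*

**Proof.** With $c$ as above, optimality gives $-q(PA_i)\,c\ge s_i(PA_i)\ge s_i(\emptyset)\ge-N\log r_i-c$, which is (2). If $W\ge\log2$, it follows that $2^{|PA_i|}\le q(PA_i)\le N+1$. □

For MDL, (2) yields inequality (23) of Tian (2000). It also contains the rule of de Campos and Ji (2011), which excludes all proper supersets of $J$ once $q(J)>N\log r_i/((r_i-1)W)$, because such a superset has at least $q(J)+1$ configurations.

Table 1 shows what has been saved. To obtain a likelihood of at least $-N\log r_i$, the earlier route uses two facts: relative frequencies maximize the likelihood, and their entropy is at most $\log r_i$. Each is an application of Gibbs' inequality. Together they say only that the maximum is at least the value at the uniform table, which is true by definition. (Tian takes the frequency formula as his definition of the score, so in his argument the first fact enters when one passes to the score of Theorem 1.)

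*Table 1.* Ingredients of each proof besides $L_i\le0$ and $r\le2^{r-1}$, which all of them use.

| proof | formula for the maximizer | entropy at most $\log r$ | conditional mutual information |
|---|---|---|---|
| Tian (2000) | yes | yes | no |
| de Campos et al. (2009) | yes | yes | no |
| de Campos et al. (2018) | yes | yes | yes |
| chain (1) | no | no | no |

## 3. Constraints

Theorem 2 of de Campos et al. (2009) asserts that the conclusion of Theorem 1 persists whenever $\mathcal G$ and $\mathcal G'$ obey the same expert constraints. Section 4 shows that this is false as worded, so we prove a corrected form. Nothing in this section is needed for Theorem 1.

### 3.1. Parameter constraints

A parameter constraint on $X_i$ is an inequality $h\le0$, where $h$ is a convex function on the tables for $X_i$ given some set $K$. We call $K$ its *scope*. The constraint requires the parent set $J$ of $X_i$ to contain $K$. A table given $J$ satisfies it if, for every configuration $u$ of $J\setminus K$, the slice obtained by fixing $u$ satisfies $h\le0$.

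A table is *feasible* if it satisfies all constraints on $X_i$. From now on, $L_i(J)$ is the supremum of the log-likelihood over feasible tables. The penalty is unchanged.

### 3.2. Structural constraints

Structural constraints are built from statements about arcs and in-degrees using *or* and *not*. We call one *local* if it concerns the parent set of a single node. A DAG is *feasible* if it obeys the structural constraints and its parent sets contain the required scopes. Optimality now refers to feasible DAGs, at least one of which is assumed to have a finite score.

### 3.3. Dealing with constraints

The published argument observes that constraints can only lower the likelihood. However, the calculation it reuses needs the *lower* bound $L_i(J)\ge-N\log r_i$, and this can fail. If a binary variable always equals 1 in the data and the probability of that state is constrained to be at most $\varepsilon<\frac12$, then $L_i(J)=N\log\varepsilon<-N\log 2$. We therefore compare the two likelihoods directly.

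**Lemma 1** *Let $J\subset J'$ both contain the scopes of all parameter constraints on $X_i$, and let $m=q(J'\setminus J)$. Then $L_i(J)\ge L_i(J')-N\log m$.*

**Proof.**[^1] Take a feasible table $\theta$ given $J'$ and average it over the $m$ configurations $e$ of $J'\setminus J$:

$$
\bar\theta(x\mid j)=\frac1m\sum_e\theta(x\mid j,e).
$$

For each constraint, the slice of $\bar\theta$ at $u$ is the average of the slices of $\theta$ at $(u,e)$, so $\bar\theta$ is feasible by convexity. Also $\bar\theta(x\mid j)\ge\theta(x\mid j,e)/m$ for every $e$, so each of the $N$ instances loses at most $\log m$ in log-likelihood. Now take the supremum over $\theta$. □

[^1]: Bounding a mixture below by one of its terms is a standard device of universal coding; see (Grünwald, 2007). Without constraints, the inequality also follows from Lemma 4 of de Campos et al. (2018), which is proved through conditional mutual information.

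**Theorem 2** *In the setting of Theorem 1, let $\mathcal G$ and $\mathcal G'$ be feasible, and let $J\subset J'$ be the parent sets of $X_i$ in them. Form $\mathcal G''$ from $\mathcal G'$ by replacing $J'$ with $J$. Suppose that $\mathcal G''$ is feasible, as is always the case when the structural constraints are local. Then $s(\mathcal G'')\ge s(\mathcal G')$. If moreover $W>\log2$, then $\mathcal G'$ is not optimal.*

**Proof.** Each parent set of $\mathcal G''$ comes from $\mathcal G$ or from $\mathcal G'$, which proves the claim about local constraints. With $m=q(J'\setminus J)\ge2$, passing to $\mathcal G''$ lowers the penalty by

$$
q(J)(m-1)(r_i-1)W\;\ge\;N(m-1)\log2\;\ge\;N\log m.
$$

By Lemma 1, it lowers the log-likelihood by at most $N\log m$, so $s(\mathcal G'')\ge s(\mathcal G')$. If $W>\log2$, the first inequality is strict. Then either $s(\mathcal G'')>s(\mathcal G')$ or $s(\mathcal G')=-\infty$, and in both cases $\mathcal G'$ is not optimal. □

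The condition $W>\log2$ holds for MDL with $N\ge5$ and for AIC with natural logarithms.

## 4. Examples

One data set shows that neither added hypothesis of Theorem 2 can be omitted. Take five binary variables $(A,B,E,X,V)$ and the $N=4$ instances

$$
(0,0,0,0,0),\quad(0,0,1,1,1),\quad(1,1,0,0,0),\quad(1,1,1,1,1).
$$

Impose local constraints that require $A\to X$ and $B\to X$, leave $E\to X$ and $E\to V$ optional, and forbid all other arcs. There are no parameter constraints. Let $\mathcal G$ contain neither optional arc and let $\mathcal G'$ contain both. Since $q(\{A,B\})=N$, this pair meets the published hypotheses at $X$.

The variable $V$ is balanced in the data, and so is $X$ within each observed configuration of $(A,B)$. Both are copies of $E$. Hence each optional arc raises a local log-likelihood from $-4\log2$ to $0$. After penalties, adding $E\to X$ changes the score by $4\log2-4W$, and adding $E\to V$ changes it by $4\log2-W$.

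- *The hypothesis $W>\log2$.* Under MDL we have $W=\log2$, so the two changes are $0$ and $3\log2$. Thus $\mathcal G'$ is optimal, although all constraints are local.
- *Feasibility of $\mathcal G''$.* Use AIC with natural logarithms and add the constraint $\neg arc(E,V)\vee arc(E,X)$, which both $\mathcal G$ and $\mathcal G'$ obey. Relative to $\mathcal G$, the three feasible graphs score $0$, $4\ln2-4<0$ and $8\ln2-5>0$. The last is $\mathcal G'$, which is the unique optimum although $W>\log2$.

The first case also shows that the strict inequality $s_i(J')<s_i(J)$, asserted in the original proof of Theorem 1, can fail when $W=\log2$. Chain (1) compares $J'$ with the empty set, so it covers this boundary case with no extra argument.

## 5. Conclusions

The pruning theorem of de Campos, Zeng and Ji follows, with its strict conclusion and for both scores, from evaluating the likelihood at the uniform distribution. The comparison with the empty parent set is Tian's. The simplification is that the likelihood maximization and the information theory are no longer needed. Under convex parameter constraints, an averaged table takes the place of the uniform one and proves the constrained theorem in a corrected form.
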